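\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{example}{\textbf{Example}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{An Exact Controllability Condition for the Standard Prescribed Performance Controller on Square and Over-Actuated Strict-Feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the control gain matrices for which the standard low-complexity prescribed performance controller, with logarithmic error transformation and fixed actuator allocation, works on square and over-actuated strict-feedback systems. Suppose that parameters and actuator faults are regular in time, for example piecewise constant with a bounded but unknown switching rate. We prove that the controller enforces its error bounds with bounded signals, for all admissible references, disturbances and initial states, if and only if the loop gain of each stage has positive principal minors at every operating point. No auxiliary Lyapunov matrix is needed, and with three or more channels the gain may have eigenvalues on both sides of the imaginary axis. Sufficiency holds for every componentwise barrier transformation, and one negative principal minor defeats all of them. If the allocation graph has no cycle, a sign test on minors characterizes tolerance of all measurable effectiveness faults that are bounded away from zero. A counterexample with a rational barrier shows that one cycle can make this test insufficient.
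\end{abstract}

\section{Introduction}
Prescribed performance control (PPC) \cite{BR08} and funnel control \cite{IRS02} keep the tracking error of an uncertain system between bounds chosen in advance. In the low-complexity form of PPC \cite{BR14}, each error component is divided by its bound, passed through a logarithmic barrier and fed back. This law uses no model and no adaptation. The main restriction on its use is the so-called controllability condition, that is, the hypothesis placed on the unknown control gain.

With one channel, the gain has to be positive. With several channels it is a matrix $g$, and the appropriate meaning of positivity is less clear. The usual hypothesis is definiteness of $g+g^T$ \cite{BR08,TR16}, and it remains in use in recent work on degraded actuation \cite{DGB26}. For linear systems, the high-gain property of funnel control is equivalent to the same definiteness \cite{BIR21}. Other designs avoid the question by changing the problem or the controller. The scheme of \cite{NHRY26} assumes a bounded-input bounded-state stable plant and modifies the bounds online, while universal adaptive controllers search over control directions \cite{Mar91}.

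Definiteness fails for many coupled plants, and it can be lost when faults rescale the columns of $g$. One remedy places the effectiveness factors in the Lyapunov function, which requires them to be differentiable \cite{ZY20}. Another asks only that $Pg+g^TP>0$ for an unknown auxiliary matrix $P$ \cite{HS23,ZHSL24}. The work closest to ours, by Zhou, Zhao, Song and Chen \cite{ZZSC24}, develops this second approach for non-square systems with intermittent faults. There $P$ is diagonal at the stage that carries the performance bounds, and both $P$ and its derivative obey growth conditions. Each of these conditions is sufficient and comes from a particular Lyapunov function. They leave open how far the relaxation can go.

We answer this question for the standard controller. The exact condition is that each loop gain be a \emph{P-matrix}, meaning that all its principal minors are positive. Such a gain can make every feedback $u=-kx$ unstable, so the proof cannot rest on a quadratic function of the errors. We use instead one linear function for each face of the performance box. This idea comes from obliquely reflected processes, where the relevant matrices are the completely-S matrices and estimates are proved by induction over faces \cite{BEK91,TW93,DW95}; singular oblique repulsion in the plane is studied in \cite{Lep15}. In those works the reflection directions are constant. Here they depend on the state and may jump, and the repelling force must be shown to stay bounded. The contributions are as follows.
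\begin{enumerate}
\item For parameters and faults that are regular in time (Definition~\ref{d:reg}), the logarithmic controller works if and only if the loop gains are P-matrices pointwise (Theorem~\ref{t:main}). The same condition suffices for every barrier controller in the sense of Section~\ref{s:design}. A negative principal minor makes each of them fail in finite time.
\item If the allocation graph has no cycle, no regularity of the faults is needed. For the logarithmic controller, tolerance of all measurable effectiveness faults bounded away from zero is equivalent to a sign test on minors (Theorem~\ref{t:meas}). This covers fully actuated mechanical systems and the four-wheel spacecraft configuration of \cite{ZZSC24}.
\item The two hypotheses cannot both be dropped. With one cycle in the graph and a rational barrier, a fault with accumulating switching times can cause failure although the sign test holds (Theorem~\ref{t:cycle}).
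\end{enumerate}
The necessity statements concern barrier controllers, not all conceivable controllers.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $I_n$ is the identity matrix, $\iota_j$ is the $j$th unit vector and $\mathbf 1$ is the vector of ones. Vector inequalities hold componentwise. $M_{\cI\cJ}$ is the submatrix with rows $\cI$ and columns $\cJ$. A \emph{sign vector} is a nonzero $\sigma\in\{-1,0,1\}^n$. If $\cI$ is its support, we write $M^\sigma=[\sigma_jM_{jl}\sigma_l]_{j,l\in\cI}$.

\section{Problem Statement}
We study the strict-feedback system
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=f_i(X_i,\vartheta)+g_i(X_i,\vartheta)x_{i+1}+d_i(t),\quad i<N,\\
\dot x_N&=f_N(X_N,\vartheta)+g_N(X_N,\vartheta)u_a+d_N(t),
\end{aligned}
\end{equation}
with output $y=x_1$. Here $x_i\in\R^n$, $X_i=(x_1,\dots,x_i)$, and $u_a\in\R^m$ with $m\ge n$. Thus $g_N$ is $n\times m$ and the other gains are square. The unknown parameter $\vartheta(t)$ takes values in a compact set $\Theta\subset\R^q$. The actuators respond to the command $u$ by
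\begin{equation}\label{fault}
u_a=\rho(t)u+\upsilon(t).
\end{equation}
The effectiveness $\rho=\diag\{\rho_1,\dots,\rho_m\}$ takes values in a compact set $\mathcal R$ of diagonal matrices with $0\le\rho_k\le1$, and $\upsilon$ is a bias fault.

Given a reference $y_d$, the objective is that
\begin{enumerate}
\item the states, the virtual controls and the input exist and are bounded on $[0,\infty)$;
\item each component of $y-y_d$, and of the intermediate errors defined below, stays strictly between its prescribed bounds.
\end{enumerate}

\begin{assumption}\label{a:1}
The functions $f_i$ and $g_i$ are continuous, and locally Lipschitz in $X_i$ uniformly in $\vartheta$. The signals $d_i$ and $\upsilon$ are bounded and measurable. The reference $y_d$ is $C^1$, and $y_d$, $\dot y_d$ are bounded.
\end{assumption}

\begin{definition}\label{d:reg}
A bounded signal $p$ is \emph{regular} if for every $\delta>0$ there is an integer $\nu$ with the following property. Every interval of length at most one splits into at most $\nu$ subintervals, on the interior of each of which $\|p(t)-p(t')\|\le\delta$.
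\end{definition}

Bounded uniformly continuous signals are regular. So are bounded piecewise Lipschitz signals with a common Lipschitz constant and a bounded number of jumps per unit time. None of these constants has to be known.

As in \cite{ZZSC24}, the controller distributes $n$ demands among the $m$ actuators through a fixed \emph{allocation matrix} $A\in\R^{n\times m}$ of full row rank. The \emph{loop gains} are
\begin{equation}\label{loop}
M_i=g_i\quad(i<N),\qquad M_N=g_N\rho A^T .
\end{equation}

\begin{definition}
\emph{Condition (P)} holds if $M_1,\dots,M_N$ are P-matrices for all $X_N\in\R^{nN}$, $\vartheta\in\Theta$ and $\rho\in\mathcal R$.
\end{definition}

Multiplication on either side by a positive diagonal matrix preserves the P-property, and so does passing from $M$ to $M^\sigma$. We also use the following classical result.

\begin{lemma}[\cite{FP62,GN65}]\label{l:sign}
A real square matrix $M$ is a P-matrix if and only if every $x\ne0$ has an index $j$ with $x_j(Mx)_j>0$.
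\end{lemma}

\begin{remark}
If $PM+M^TP>0$ for a positive diagonal $P$, then $\sum_jP_{jj}x_j(Mx)_j>0$ for $x\neq0$, so $M$ is a P-matrix. Positive definiteness and the conditions with diagonal auxiliary matrices therefore imply (P).
\end{remark}

\begin{example}\label{e:rot}
(Square case) Let $g$ be a rotation of $\R^3$, describing a misaligned actuator frame. Each cofactor of $g$ equals the corresponding entry. Hence $g$ is a P-matrix exactly when its three diagonal entries are positive. For a rotation by $\alpha$ about the axis $\mathbf 1$, these entries equal $(1+2\cos\alpha)/3$, and the condition is $|\alpha|<120^\circ$.

The eigenvalues are $1$ and $e^{\pm\mathrm i\alpha}$. For $90^\circ<|\alpha|<120^\circ$, no symmetric positive definite $P$, diagonal or not, makes $Pg+g^TP$ definite. Indeed, $\dot x=-kgx$ is then unstable for every $k\ne0$.
\end{example}

\begin{example}
(Non-square case) The Cauchy--Binet formula gives
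\begin{equation}\label{cb}
\det(g\rho A^T)_{\cI\cI}=\sum_{|\cJ|=|\cI|}\det g_{\cI\cJ}\det A_{\cI\cJ}\prod_{k\in\cJ}\rho_k .
\end{equation}
It follows that $g\rho A^T$ is a P-matrix for every positive diagonal $\rho$ if and only if
\begin{equation}\label{test}
\begin{gathered}
\det g_{\cI\cJ}\det A_{\cI\cJ}\ge0\ \text{ whenever } |\cI|=|\cJ|,\\
\text{and for each $\cI$ some $\cJ$ gives strict inequality.}
\end{gathered}
\end{equation}
For necessity, take $\rho_k=1$ on $\cJ$ and let the other entries tend to zero. Tests of this kind are familiar from reaction network theory \cite{BDB07}. For $A=I_n$, (\ref{test}) says that $g$ is a P-matrix.
\end{example}

\section{Main Result}
\subsection{Performance Functions and Error Transformation}
Each scalar error $e$ is assigned three design functions.
\begin{itemize}
\item A \emph{performance map} $E(t,s)$ on $[0,\infty)\times[-1,1]$. It is $C^2$, it is bounded together with its first and second derivatives, and $\inf\partial_sE>0$.
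\item A \emph{gain} $\kappa(t,s)$ on the same set. It is $C^1$, it is bounded together with its first derivatives, and $\inf\kappa>0$.
\item A \emph{barrier} $T\in C^1(-1,1)$, with $T(s)\to\pm\infty$ as $s\to\pm1$.
\end{itemize}
The prescribed bounds are $E(t,-1)<e<E(t,1)$; they may be asymmetric and non-monotonic. The normalized error $\xi\in(-1,1)$ is defined by $e=E(t,\xi)$.

\subsection{Controller Design}\label{s:design}
Set $a_0=y_d$.

\emph{\textbf{Step $i$} ($i=1,\dots,N$):} Let $e_i=x_i-a_{i-1}$, define $\xi_i$ by $e_{ij}=E_{ij}(t,\xi_{ij})$, and put
\begin{equation}\label{ai}
a_i=-K_i\tau_i,\qquad \tau_{ij}=T_{ij}(\xi_{ij}),
\end{equation}
where $K_i=\diag\{\kappa_{ij}(t,\xi_{ij})\}$. The command is
\begin{equation}\label{u}
u=A^Ta_N .
\end{equation}
We call (\ref{ai})--(\ref{u}) a \emph{barrier controller}. We call it \emph{logarithmic} if the $\kappa_{ij}$ are constant and
\[
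E_{ij}(t,s)=\psi_{ij}(t)s,\qquad T_{ij}(s)=\ln\frac{1+s}{1-s}.
\]
This is the standard law of \cite{BR14}, applied channel by channel.

An initial state is \emph{admissible} if all $|\xi_{ij}(0)|<1$. It determines a unique maximal Carath\'eodory solution with all $|\xi_{ij}|<1$, defined on an interval $[0,t_{\max})$. The objective is equivalent to
\begin{equation}\label{obj}
t_{\max}=\infty,\qquad \sup_{t,i,j}|\xi_{ij}(t)|<1 .
\end{equation}
A controller \emph{succeeds} for a signal $(\vartheta,\rho)$ if (\ref{obj}) holds for every admissible initial state and all $y_d$, $d_i$, $\upsilon$ allowed by Assumption~\ref{a:1}.

With $e_{N+1}:=\upsilon$, the closed loop reads
\begin{equation}\label{cl}
\dot x_i=f_i+d_i+g_ie_{i+1}+M_ia_i .
\end{equation}
Let $\Psi_i=\diag\{\partial_sE_{ij}(t,\xi_{ij})\}$. Since $\dot e_i=\partial_tE_i+\Psi_i\dot\xi_i$, we obtain
\begin{equation}\label{dxi}
\begin{aligned}
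\dot\xi_i&=h_i-\Psi_i^{-1}M_iK_i\tau_i,\\
h_i&=\Psi_i^{-1}\big(f_i+d_i+g_ie_{i+1}-\dot a_{i-1}-\partial_tE_i\big).
\end{aligned}
\end{equation}

\subsection{Estimates on the Faces of the Performance Box}
A sign vector $\sigma$ with support $\cI$ labels the face $\{\xi_j=\sigma_j,\ j\in\cI\}$ of the box $[-1,1]^n$. We call a compact set $\mathcal M$ of $n\times n$ matrices \emph{certified} if for every sign vector $\sigma$ there is $v\in\R^{\cI}$ such that
\[
v>0,\qquad v^TM^\sigma>0\quad\text{for all }M\in\mathcal M .
\]
If $\mathcal M$ is certified and $D_1$, $D_2$ are positive diagonal, then $D_1\mathcal MD_2$ is certified: replace $v$ by $(D_1)_{\cI\cI}^{-1}v$.

\begin{lemma}\label{l:cert}
Let $\mathcal C_1,\dots,\mathcal C_n\subset\R^n$ be nonempty, compact and convex. Let $\mathcal M$ consist of all matrices whose $l$th column lies in $\mathcal C_l$ for each $l$. If every member of $\mathcal M$ is a P-matrix, then $\mathcal M$ is certified. In particular, a single P-matrix is certified.
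\end{lemma}

\emph{Proof:} Fix $\sigma$. Let $\mathcal Q$ be the convex hull of all columns of all $M^\sigma$ with $M\in\mathcal M$; it is compact. Because each $\mathcal C_l$ is convex, every point of $\mathcal Q$ equals $M^\sigma\lambda$ for some $M\in\mathcal M$ and some probability vector $\lambda$. By Lemma~\ref{l:sign}, this point has a positive component. So $\mathcal Q$ is disjoint from the closed nonpositive orthant. Strict separation gives $v\ge0$ with $\min_{x\in\mathcal Q}v^Tx>0$, and a small perturbation makes $v>0$. \QEDB

For a single matrix, Lemma~\ref{l:cert} is classical \cite{GN65}. The next lemma is the main estimate of the paper.

\begin{lemma}\label{l:main}
Let $\Pi$ and $\mathcal S$ be compact subsets of Euclidean spaces. Let $F:\Pi\times\mathcal S\to\R^{n\times n}$ be continuous, with $F(p,\mathcal S)$ certified for every $p\in\Pi$. Let $T_1,\dots,T_n$ be barriers. Suppose that $\xi:[0,\omega)\to(-1,1)^n$, $\omega\le\infty$, is locally absolutely continuous and satisfies almost everywhere
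\begin{equation}\label{one}
\dot\xi=h(t)-\chi(t)F(p(t),\varrho(t))\tau,\qquad\tau_j=T_j(\xi_j),
\end{equation}
where $\|h\|\le H$, $\chi\ge1$, $\varrho(t)\in\mathcal S$ and $p(t)\in\Pi$. Suppose also that $p=(p_1,p_2)$, where $p_1$ is regular and $p_2$ is locally absolutely continuous with $\|\dot p_2\|\le L(1+\|\dot\xi\|)$ for some $L>0$. Then $\sup_{t,j}|\xi_j(t)|<1$.
\end{lemma}

\emph{Proof:} \emph{1) Uniform constants.} By continuity and compactness of $\mathcal S$, the finitely many vectors that certify $F(p,\mathcal S)$ remain valid, with a positive margin, on a neighborhood of $p$. Take a finite subcover of $\Pi$ and a Lebesgue number for it. This gives $c\in(0,1]$ and $\delta>0$ with the following property. For every $\sigma$ and every $\Pi'\subset\Pi$ of diameter at most $2\delta$, some $v$ satisfies
\begin{equation}\label{v}
\mathbf 1^Tv=1,\quad v\ge c\mathbf 1,\quad v^TF^\sigma\ge c\mathbf 1^T\ \text{ on }\Pi'\times\mathcal S .
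\end{equation}
Let $\nu$ correspond to $p_1$ and $\delta$ in Definition~\ref{d:reg}. Let $\bar F\ge1$ bound the absolute values of the entries of $F$, and put
\[
\gamma=\frac{c}{4n\bar F},\qquad \ell=\min\{1,\delta/L\}.
\]

\emph{2) The induction.} Let $z_j=1-|\xi_j|$. Order these distances as $z_{(1)}\le\dots\le z_{(n)}$, and set $z_{(n+1)}=\epsilon_{n+1}=1$. For $r=n,\dots,1$ we find $\epsilon_r>0$ such that $z_{(r)}\ge\epsilon_r$ on $[0,\omega)$. The case $r=1$ is the assertion.

Assume that $\epsilon_{r+1}$ has been found, and put
\[
U=\max_{j,\ |s|\le1-\epsilon_{r+1}}|T_j(s)|,\qquad Q=1+H+n\bar FU .
\]
Choose $\eta>0$ so small that
\begin{gather}
\eta<\epsilon_{r+1},\qquad\eta\le z_{(1)}(0),\qquad\nu\eta<\gamma\ell,\label{eta1}\\
\sgn(s)T_j(s)\ge2Q/c\quad\text{for }1-\eta\le|s|<1\text{ and all }j.\label{eta2}
\end{gather}
Suppose that $z_{(r)}(t_1)<\eta$. Let $t_0$ be the last time before $t_1$ at which $z_{(r)}=\eta$. On $[t_0,t_1]$, exactly $r$ of the distances are at most $\eta$, and the others are at least $\epsilon_{r+1}>\eta$. By continuity, the set $\cI=\{j:z_j\le\eta\}$ and the signs $\sigma_j=\sgn\xi_j$, $j\in\cI$, are constant on this interval. Put $\sigma_j=0$ for $j\notin\cI$.

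\emph{3) Motion near one face.} On $[t_0,t_1]$ we have $\tau_l=\sigma_l|\tau_l|$ for $l\in\cI$ and $|\tau_l|\le U$ for $l\notin\cI$. By (\ref{eta2}), $S:=\sum_{l\in\cI}|\tau_l|\ge2Q/c$. For $j\in\cI$, (\ref{one}) gives
\[
\dot z_j\ge\chi\Big(\sum_{l\in\cI}F^\sigma_{jl}|\tau_l|-Q\Big).
\]
For every $j$ it gives $|\dot\xi_j|\le\chi(\bar FS+Q)$. Since $1\le Q\le S/2$, this implies $1+\|\dot\xi\|\le2n\bar F\chi S$. Consequently, whenever $v$ satisfies (\ref{v}) and $p(t)\in\Pi'$,
\begin{equation}\label{key}
\frac{d}{dt}\,v^Tz_{\cI}\ge\chi(cS-Q)\ge\frac{c\chi S}{2}\ge\gamma\big(1+\|\dot\xi\|\big).
\end{equation}

\emph{4) The excursion is short.} Let $\Lambda(t)=\int_{t_0}^t(1+\|\dot\xi\|)$, and let $t_2$ be the largest time in $[t_0,t_1]$ with $\Lambda(t_2)\le\ell$. Then $t_2-t_0\le1$, and $p_2$ varies by at most $\delta$ on $[t_0,t_2]$. So $[t_0,t_2]$ splits into at most $\nu$ pieces, on the interior of each of which the values of $p$ have diameter at most $2\delta$. On each piece, (\ref{key}) holds almost everywhere with one fixed $v$.

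Because $0<v^Tz_{\cI}\le\eta$, integration of (\ref{key}) shows that $\Lambda$ increases by at most $\eta/\gamma$ on each piece. By (\ref{eta1}), $\Lambda(t_2)<\ell$, and hence $t_2=t_1$.

\emph{5) Conclusion.} On $[t_0,t_1]$ we have $z_{(r)}=\max_{j\in\cI}z_j$. For each piece $[t',t'']$, (\ref{v}) and (\ref{key}) therefore yield
\[
z_{(r)}(t'')\ge v^Tz_{\cI}(t'')\ge v^Tz_{\cI}(t')\ge c\,z_{(r)}(t').
\]
Thus $z_{(r)}(t_1)\ge c^\nu\eta$, and $\epsilon_r=c^\nu\eta$ completes the induction. \QEDB

\begin{remark}
The estimate is quantitative. For the logarithmic barrier, $\ln(1/z_j)\le|\tau_j|\le\ln(2/z_j)$, so one may take
\[
\eta=\min\{\epsilon_{r+1}/2,\ z_{(1)}(0),\ \gamma\ell/(2\nu),\ e^{-2Q/c}\}.
\]
The $n$ induction steps then give $\sup_t\|\tau\|\le C(\nu+H+\|\tau(0)\|)$, where $C$ depends only on $n$, $L$ and the map $F$. The effort at one stage thus grows at most linearly with the perturbation and with the switching rate.
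\end{remark}

\section{Stability Analysis}
We first treat an arbitrary allocation matrix and an arbitrary compact fault set. Total failures are allowed.

\begin{theorem}\label{t:main}
Consider (\ref{sys})--(\ref{fault}) under Assumption~\ref{a:1}, with a fixed allocation matrix $A$. The following are equivalent.
\begin{enumerate}
\item[(i)] Condition (P) holds.
\item[(ii)] Every barrier controller succeeds for every regular signal $(\vartheta,\rho)$ with values in $\Theta\times\mathcal R$.
\item[(iii)] Some logarithmic controller succeeds for every constant $(\vartheta,\rho)\in\Theta\times\mathcal R$.
\end{enumerate}
Moreover, suppose that some $M_i$ has a negative principal minor at some point. Then for every barrier controller there are constant $y_d$, $\vartheta$, $\rho$ and a nonempty open set of admissible initial states for which $t_{\max}<\infty$, with zero disturbances and zero bias.
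\end{theorem}

\emph{\textbf{Proof:}} Clearly (ii) implies (iii).

\emph{Sufficiency: (i) implies (ii).} We work on $[0,t_{\max})$. There every $e_i$ is bounded, since $|\xi_{ij}|<1$. We show by induction on $i$ that $\sup_{t,j}|\xi_{ij}|<1$, and that $X_i$, $a_i$ and their derivatives are bounded.

Assume that $X_{i-1}$, $a_{i-1}$ and their derivatives are bounded. For $i=1$ this is Assumption~\ref{a:1}. Then $x_i=a_{i-1}+e_i$ is bounded, and so is $h_i$ in (\ref{dxi}). Put
\[
p_1=(\vartheta,\rho),\quad p_2=(X_i,\Psi_i,K_i),\quad F=\Psi_i^{-1}M_iK_i .
\]
Let $\Pi$ be the product of $\Theta\times\mathcal R$ with the closure of the range of $p_2$, and let $\mathcal S$ be a single point. By (P) and Lemma~\ref{l:cert}, each value of $F$ is certified. The identity $\dot x_i=\dot a_{i-1}+\partial_tE_i+\Psi_i\dot\xi_i$ and the bounds on the derivatives of $E_{ij}$ and $\kappa_{ij}$ give $\|\dot p_2\|\le L(1+\|\dot\xi_i\|)$ for some $L$.

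Lemma~\ref{l:main} now confines $\xi_i$ to a compact subset of $(-1,1)^n$. Hence $\tau_i$ and $a_i$ are bounded. By (\ref{cl}) and (\ref{dxi}), $\dot x_i$ and $\dot\xi_i$ are bounded, and by the chain rule so is $\dot a_i$. This completes the induction. All normalized errors stay in a compact subset of the open box, so $t_{\max}=\infty$ and (\ref{obj}) holds.

\emph{Necessity.} Suppose that (P) fails at stage $i$, at a point $X^*=(x_1^*,\dots,x_i^*)$, for some $\vartheta$ and $\rho$. Keep $\vartheta$ and $\rho$ constant, set $\upsilon=0$, and let $M^*$ be the value of $M_i$ at this point.

We first place $X^*$ on a face of the $i$th box. Given a sign vector $\sigma$ and a time $t^*$, put $\xi_i^*=\sigma$. For $k=i,\dots,1$ define
\[
a_{k-1}^*=x_k^*-E_k(t^*,\xi_k^*),
\]
and, if $k>1$, choose $\xi_{k-1}^*\in(-1,1)^n$ for which (\ref{ai}) gives $a_{k-1}=a_{k-1}^*$ at time $t^*$. This is possible because each function $s\mapsto\kappa(t^*,s)T(s)$ maps $(-1,1)$ onto $\R$. Finally take $y_d\equiv a_0^*$. With this reference, $X_i$ is a $C^1$ function of $(t,\xi_1,\dots,\xi_i)$ on
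\[
\mathcal D=[0,\infty)\times(-1,1)^{n(i-1)}\times[-1,1]^n,
\]
and it equals $X^*$ at $Z^*=(t^*,\xi_1^*,\dots,\xi_i^*)$.

\emph{Case 1: a negative minor, with any barrier controller.} If $\det M^*_{\cI\cI}<0$, then $M^*_{\cI\cI}$ has a real eigenvalue $-\mu<0$. Let $w^TM^*_{\cI\cI}=-\mu w^T$ with $w\ne0$ real. This identity persists when $\cI$ is replaced by the support of $w$, which we do. Take $\sigma=\sgn w$ on $\cI$ and zero elsewhere, $t^*=0$, and all $d_k=0$.

Write $F=\Psi_i^{-1}M_iK_i$, and put $v_j=(\Psi_i)_{jj}|w_j|>0$, evaluated at $Z^*$. At $Z^*$, the $l$th entry of $v^TF^\sigma$ is $-\mu|w_l|\kappa_{il}<0$. So on a small compact neighborhood $\mathcal N$ of $Z^*$ in $\mathcal D$ we have $v^TF^\sigma\le-c\mathbf 1^T$ for some $c>0$. We may also assume that $\sigma_j\tau_{ij}>0$ for $j\in\cI$ and $|\xi_{ij}|\le1/2$ for $j\notin\cI$ there.

While $Z(t)=(t,\xi_1,\dots,\xi_i)$ lies in $\mathcal N$, equation (\ref{dxi}) bounds $\dot\xi_1,\dots,\dot\xi_{i-1}$ and $h_i$ by constants. These constants do not depend on the later errors, because $e_{i+1}$ lies within its bounds. Let $z_j=1-|\xi_{ij}|$ and $S=\sum_{j\in\cI}|\tau_{ij}|$. For some constant $C$,
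\[
\frac{d}{dt}\,v^Tz_{\cI}\le-cS+C,\qquad\|\dot Z\|\le C(1+S).
\]
Shrinking $\mathcal N$ makes $S$ as large as we wish. Hence, for some $\gamma>0$,
\[
\frac{d}{dt}\,v^Tz_{\cI}\le-\gamma\|\dot Z\|\quad\text{while }Z\in\mathcal N .
\]
Since $v^Tz_{\cI}>0$, the curve $Z$ has length at most $v^Tz_{\cI}(0)/\gamma$ up to its first exit from $\mathcal N$. This bound tends to zero as $Z(0)\to Z^*$. So for all admissible initial states with $Z(0)$ close enough to $Z^*$, the curve never leaves $\mathcal N$. As $\|\dot Z\|\ge1$, we get $t_{\max}\le v^Tz_{\cI}(0)/\gamma$. This proves the last assertion of the theorem, and it contradicts (iii).

\emph{Case 2: a zero minor, with a logarithmic controller.} There is $r\in\R^n\setminus\{0\}$, with support $\cI$, such that $(M^*r)_j=0$ for $j\in\cI$. Take $\sigma=\sgn r$ and $t^*=1$. We prescribe a path that reaches the boundary at time one, and show that bounded disturbances produce it. For $0\le t<1$ let
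\[
\lambda(t)=\beta\ln\frac1{1-t},\qquad\beta=\max_{j\in\cI}\frac{\kappa_{ij}}{|r_j|},
\]
and let $b(t)=\int_t^1\lambda=(1-t)(\beta+\lambda(t))$. Set $\xi_k\equiv\xi_k^*$ for $k<i$, and
\begin{align*}
\xi_{ij}(t)&=\tanh\big(\lambda(t)r_j/(2\kappa_{ij})\big),&&j\in\cI,\\
e_{ij}(t)&=(M^*r)_j\,\zeta(t)b(t),&&j\notin\cI .
\end{align*}
Here $\zeta$ is a smooth cutoff with values in $[0,1]$. It equals one near $t=1$ and is supported so close to $t=1$ that $|\xi_{ij}|\le1/2$ for $j\notin\cI$.

For $j\in\cI$ we have $\xi_{ij}\to\sigma_j$ as $t\to1$, and $a_{ij}=-\lambda r_j$. Also $|\dot\xi_{ij}|\le C(1-t)^{\beta|r_j|/\kappa_{ij}-1}\le C$. The signals $a_0,\dots,a_{i-1}$ are constant. Therefore, on $[0,1)$,
\begin{gather*}
a_i=-\lambda r+O(1),\qquad\dot x_i=-\lambda M^*r+O(1),\\
X_i-X^*=O(b).
\end{gather*}
The product $\lambda b$ is bounded and $M_i$ is locally Lipschitz. Hence $(M_i-M^*)a_i=O(1)$, and $\dot x_i-M_ia_i$ is bounded. For $k<i$, both $\dot x_k$ and $M_ka_k$ are bounded.

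If $i=N$, put $t'=1$. Otherwise insert the prescribed $X_i(t)$ into the closed-loop equations of $x_{i+1},\dots,x_N$, with zero disturbances and admissible initial values. Let $[0,t')$, $t'\le1$, be the maximal interval of their solution. For $k\le i$ define
\begin{equation}\label{dist}
d_k=\dot x_k-M_ka_k-f_k-g_ke_{k+1}\quad\text{on }[0,t'),
\end{equation}
and $d_k=0$ afterwards. These disturbances are bounded. By (\ref{cl}), the constructed curve is a closed-loop solution. It cannot be continued past $t'$: if $t'=1$ then $\xi_i$ reaches the boundary, and if $t'<1$ this follows from maximality. So $t_{\max}\le1$, which contradicts (iii). \QEDB

\begin{remark}\label{r:local}
The sufficiency proof uses the plant, and condition (P), only at points where $x_1$ lies in the closure of the set permitted by the output bounds. The necessity proof does not depend on a poor initialization. Formula (\ref{dist}) imposes any $C^1$ path of $(\xi_1,\dots,\xi_i)$ inside the open box on a compact time interval, for as long as the solution exists. A bounded disturbance can thus lead any admissible initial state onto the path of Case 2, or into the situation of Case 1 with $t^*=1$.
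\end{remark}

\begin{remark}
Wherever its bounds are uniformly finite, the first-stage law of \cite{ZZSC24} has the form (\ref{ai}), multiplied by an adaptive scalar $\chi\ge1$. Lemma~\ref{l:main} permits this factor. For $N=1$ and regular faults, that law therefore keeps the error away from its bounds under (P), without an auxiliary matrix.

At the later stages, \cite{ZZSC24} leaves the errors unconstrained and allows non-diagonal auxiliary matrices. That hypothesis is not comparable with (P), and it does not suffice for barrier controllers. For instance, $g=\left[\begin{smallmatrix}-1&2\\-2&3\end{smallmatrix}\right]$ has the double eigenvalue $1$, so $Pg+g^TP>0$ for some $P>0$. Yet $g$ has a negative principal minor.
\end{remark}

We next remove the regularity of the faults. The \emph{allocation graph} is the bipartite graph that joins channel $j$ to actuator $k$ when $A_{jk}\ne0$. It has no cycle if $A=I_n$, if each actuator serves only one channel, or if $A=[I_n,a]$ for a column $a$.

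\begin{theorem}\label{t:meas}
Let Assumption~\ref{a:1} hold, and let the allocation graph have no cycle. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $X_N$ and $\vartheta\in\Theta$, the gains $g_1,\dots,g_{N-1}$ are P-matrices and $(g_N,A)$ satisfies (\ref{test}).
\item[(ii)] Every barrier controller succeeds for every regular $\vartheta$ and every measurable $\rho$ whose diagonal entries lie in $[\underline\rho,1]$ for some $\underline\rho>0$.
\item[(iii)] Some logarithmic controller succeeds for every constant $\vartheta$ and every constant $\rho$ with diagonal entries in $(0,1]$.
\end{enumerate}
\end{theorem}

\emph{\textbf{Proof:}} Again (ii) implies (iii). If (iii) holds, apply Theorem~\ref{t:main} with $\mathcal R=\{\rho\}$ for each such $\rho$. Together with (\ref{cb}), this gives (i).

Assume (i), and let $\mathcal S$ be the set of diagonal matrices with diagonal entries in $[\underline\rho,1]$. Fix a value $g$ of $g_N$, and consider
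\[
\mathcal M=\big\{g\tilde A^T:\ \tilde A_{jk}=\theta_{jk}A_{jk},\ \ \theta_{jk}\in[\underline\rho,1]\big\}.
\]
The choice $\theta_{jk}=\rho_k$ shows that $\mathcal M$ contains $g\rho A^T$ for all $\rho\in\mathcal S$. The $j$th column of $g\tilde A^T$ depends only on the $j$th row of $\theta$, and it does so linearly. Thus $\mathcal M$ has the product form required in Lemma~\ref{l:cert}.

Since the graph is a forest, for each $\theta$ there are positive numbers $\alpha_j$, $\beta_k$ with $\theta_{jk}=\alpha_j\beta_k$ on every edge. Indeed, assign the value one to a root of each tree and solve along the edges. Consequently
\[
g\tilde A^T=g\diag\{\beta_k\}A^T\diag\{\alpha_j\},
\]
which is a P-matrix by (\ref{test}). Lemma~\ref{l:cert} shows that $\mathcal M$ is certified.

Now repeat the sufficiency proof of Theorem~\ref{t:main} with $p_1=\vartheta$, with $\varrho=\rho$, and with the set $\mathcal S$ above. At stage $N$, the set $F(p,\mathcal S)\subset\Psi_N^{-1}\mathcal MK_N$ is certified. At the other stages, $F$ does not depend on $\rho$. Lemma~\ref{l:main} requires no regularity of $\varrho$, so (\ref{obj}) follows. \QEDB

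\begin{theorem}\label{t:cycle}
There are a constant gain $g\in\R^{3\times6}$ and an allocation matrix $A$ with the following properties. The pair $(g,A)$ satisfies (\ref{test}), and the allocation graph has exactly one cycle. Nevertheless, for $\dot x=g\rho u$ and a controller with barrier $T(s)=2s/(1-s^2)$, some measurable $\rho$ with $\inf_{t,k}\rho_k>0$ drives an admissible initial state to the performance bound in finite time.
\end{theorem}

\emph{\textbf{Proof:}} Read channel indices modulo three, and set
\begin{align*}
A&=[I_3,b_1,b_2,b_3],& b_k&=\iota_k-\iota_{k+1},\\
g&=[I_3,q_1,q_2,q_3],& q_k&=\iota_k-20\iota_{k+2}.
\end{align*}
The graph is a hexagon with three pendant edges.

To check (\ref{test}), apply (\ref{cb}) to $\sum_k\rho_{3+k}q_kb_k^T$. The entrywise products of $q_k$ and $b_k$ are nonnegative. The minors of order two have matching signs, because $q_1\times q_2=(20,400,1)$ and $b_1\times b_2=(1,1,1)$, and the other pairs follow by cyclic symmetry. Also $\det[b_1,b_2,b_3]=0$. So this matrix has nonnegative principal minors. Adding the positive diagonal matrix $\diag\{\rho_1,\rho_2,\rho_3\}$ makes them positive, which proves (\ref{test}).

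Take $y_d=0$, $E(t,s)=s$ and $\kappa=1$. With $z=\mathbf 1-x$, the closed loop is
\[
\dot z=g\rho A^T\tau,\qquad\tau_j=\frac1{z_j}-\frac1{2-z_j}.
\]
In \emph{mode} $k$, let $\rho_{3+k}=1$ and let the other five entries equal $\underline\rho$. Define
\[
\Sigma_k=\{z>0:\ z_{k+1}=4z_k,\ \tfrac32\le z_{k+2}/z_{k+1}\le5\}.
\]
Start in $\Sigma_1$ with $z_1=\epsilon$, and use mode 1. In the variables $\hat z=z/\epsilon$ and $\hat t=t/\epsilon^2$, the vector field depends smoothly on $(\epsilon,\underline\rho)$ near $(0,0)$. At $(0,0)$ it equals $(1/\hat z_1-1/\hat z_2)q_1$. The solution of this limit equation from $(1,4,w)$, $w\in[6,20]$, is
\[
\hat z=(1+s,\ 4,\ w-20s),\qquad\frac{ds}{d\hat t}=\frac1{1+s}-\frac14 .
\]
It crosses the plane $\hat z_1=4\hat z_3$ transversally at $s=(4w-1)/81<1$, at a time $\hat t<4$. Until then all coordinates are at least $1/4$. At the crossing, $2<\hat z_2/\hat z_1<4$ and $\hat z_3<1/2$.

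These inequalities are strict and $w$ ranges over a compact set. By continuous dependence there are $\underline\rho>0$ and $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, the true solution reaches $\Sigma_3$ within time $4\epsilon^2$, with $z_3\le\epsilon/2$. Switch to mode 3 at that time and continue cyclically. The scale is at least halved in each step, and the durations have a finite sum. So $z\to0$ in finite time. The resulting fault, extended by a constant, is measurable and has diagonal entries in $[\underline\rho,1]$. \QEDB

\begin{remark}
The exact condition involves $2^n-1$ minors per stage, and some difficulty of this kind is unavoidable. Recognizing P-matrices is co-NP-complete \cite{Cox94}. By Theorem~\ref{t:main}, so is deciding whether the logarithmic controller with $A=I_n$ succeeds on $\dot x=gu+d$ for a given rational square matrix $g$.
\end{remark}

\section{Illustrative Examples}
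The conditions can be evaluated in closed form for both applications considered in \cite{ZZSC24}.

\subsection{Quadrotors and manipulators (square case)}
For the attitude of a quadrotor with roll $\phi$ and pitch $\theta$, we have $N=2$ and $g_1=A=I_3$. Moreover $g_2=RJ^{-1}$, with a positive diagonal inertia matrix $J$ and
\[
R=\begin{bmatrix}1&\sin\phi\tan\theta&\cos\phi\tan\theta\\0&\cos\phi&-\sin\phi\\0&\sin\phi\sec\theta&\cos\phi\sec\theta\end{bmatrix}.
\]
The principal minors of $R$ take the values $1$, $\cos\phi$, $\sec\theta$ and $\cos\phi\sec\theta$. Suppose that the output bounds confine $(\phi,\theta)$ to a compact subset of $(-\pi/2,\pi/2)^2$. By Theorem~\ref{t:meas} and Remark~\ref{r:local}, every barrier controller then meets the objective, for every such $J$ and every measurable effectiveness bounded away from zero. The roll limit is sharp, since a minor is negative when $\cos\phi<0$.

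For a fully actuated Euler--Lagrange system satisfying Assumption~\ref{a:1}, $g_2$ is the inverse of the inertia matrix. It is positive definite and hence a P-matrix. Theorem~\ref{t:meas} gives the same fault tolerance, with no condition on the derivative of $\rho$ or on the ratios of its entries.

\subsection{Spacecraft with four wheels (non-square case)}
Here $N=1$, $g=J^{-1}D$ and $A=D=[I_3,\mathbf 1/\sqrt3]$, where the inertia matrix $J$ is symmetric positive definite. The allocation graph is a tree. Let $D_k$ denote the columns of $D$.

In (\ref{test}), the minors of order one give the condition $J^{-1}\mathbf 1\ge0$. For order two, use
\[
(J^{-1}D_k)\times(J^{-1}D_l)=J(D_k\times D_l)/\det J .
\]
The vectors $D_k\times D_l$ are multiples of the unit vectors and of their pairwise differences, and the resulting condition is $J_{jl}\le J_{jj}$. The products of minors of order three are positive, and $\cJ=\cI$ always gives a strict inequality. Hence the logarithmic controller tolerates all measurable effectiveness faults bounded away from zero if and only if
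\begin{equation}\label{sc}
J^{-1}\mathbf 1\ge0\quad\text{and}\quad J_{jl}\le J_{jj}\ \text{ for all }j,l .
\end{equation}

The nominal inertia matrix in \cite{ZZSC24} is
\[
J=\begin{bmatrix}20&1.2&0.9\\1.2&5&1.4\\0.9&1.4&5\end{bmatrix},\quad (\det J)J^{-1}\mathbf 1=\begin{bmatrix}15.48\\67.53\\68.82\end{bmatrix}.
\]
It satisfies (\ref{sc}), with $J^{-1}\mathbf 1>0$ and $J_{jl}<J_{jj}$ for $j\neq l$. Each sum (\ref{cb}) therefore keeps a positive term when any one wheel is removed. By Theorem~\ref{t:main}, regular faults may even include total outages, provided that at each instant three wheels have effectiveness at least $\underline\rho>0$.

For small $\underline\rho$, no single diagonal auxiliary matrix covers the whole fault range $[\underline\rho,1]^4$. Otherwise, normalizing and letting $\underline\rho\to0$ would give a diagonal $P\ne0$ with $(x^TPJ^{-1}D_k)(D_k^Tx)\ge0$ for all $x$ and $k$. Each $D_k$ would then be an eigenvector of $PJ^{-1}$. This forces $PJ^{-1}$ to be a multiple of $I_3$, which is impossible because $J$ is not diagonal.

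\section{Conclusion}
For strict-feedback systems with regular parameters and faults, the logarithmic prescribed performance controller succeeds exactly when the loop gains have positive principal minors. The condition needs no auxiliary matrix, and it suffices for every barrier controller. For allocations without cycles, the corresponding sign test also covers all measurable effectiveness faults bounded away from zero. Two cases are not settled here. One is that of vanishing minors under barriers other than the logarithm. The other is an exact test for merely measurable faults when the allocation graph has cycles, where Theorem~\ref{t:cycle} shows that the pointwise condition does not suffice in general.

\end{document}
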